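# Strong convergence of the total least squares dynamic mode decomposition with an overestimated rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dynamic mode decomposition (DMD) based on total least squares (TLS) is known to give strongly convergent eigenpairs from noisy data when its truncation rank equals the asymptotic rank $r$ of the signal. We study every larger truncation rank, for noise with a density and a finite fourth moment. The true eigenvalues remain almost sure limits of computed ones unless there are exactly $r+1$ observables. In that case, convergence to a simple eigenvalue fails with probability one. In the other cases we find the exact exponent of almost sure convergence, which for a simple eigenvalue is $1/2$, $1/4$, $1/6$ or $1/10$. Eigenvectors of nonreal eigenvalues then converge too, whereas those of real simple eigenvalues almost surely do not.

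**Keywords** dynamic mode decomposition, total least squares, overestimated rank, strong convergence, recurrence of random walks

## 1. Introduction

The dynamic mode decomposition (DMD) [1] extracts frequencies, growth rates and spatial patterns from snapshots of a dynamical system. Its inputs are matrices $X,Y\in\mathbb R^{m\times n}$ with $AX\approx Y$ and a truncation rank $\rho$. Its outputs are $\rho$ approximate eigenpairs of the unknown matrix $A$. The total least squares (TLS) version [2, 3] was designed to remove the bias caused by sensor noise.

Aishima [4], building on Gleser [5] and Park and O'Leary [6], proved that its eigenpairs converge with probability one. That theorem requires $\rho$ to equal the rank $r$ of the limiting Gram matrix of the noiseless data. However, $r$ is usually unknown. Moreover, decaying modes do not contribute to $r$, so even the exact rank of the noiseless data may be too large.

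We remove this requirement and treat every $\rho$ with $r<\rho\le m$. Strong convergence of the eigenvalues survives except when $\rho=m=r+1$. We also obtain almost sure rates, prove that their exponents are exact for eigenvalues with one Jordan block, and decide when the eigenvector of a simple eigenvalue converges. Our signal model is more general than that of [4]. Our noise must have a density and a finite fourth moment, and an example shows that the noise assumption of [4] alone is insufficient when $\rho>r$.

Section 2 recalls the Koopman background, and Section 3 describes the algorithm and earlier results. Section 4 presents our model and reduces the algorithm to a matrix pencil. Section 5 contains the key probabilistic lemmas. The convergence theorems are proved in Section 6, and Section 7 lists what remains open.

## 2. Koopman spectral analysis and noisy snapshots

Suppose that $m$ observables lie in the span of finitely many Koopman eigenfunctions [7]. Along an orbit, their values have the form

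$$\bar x_j=\sum_i\lambda_i^{\,j}v_i\in\mathbb R^m,\tag{1}$$

with distinct eigenvalues $\lambda_i$. If the modes $v_i$ are linearly independent, the successor of $\bar x_j$ is $\bar y_j=A\bar x_j$ for a real matrix $A$ with $Av_i=\lambda_iv_i$.

More generally, let $\bar x_1,\bar x_2,\ldots$ be any nonrandom sequence, and let $\bar y_j=A\bar x_j$. Semicolons denote vertical stacking. We observe

$$z_j=\bar z_j+e_j,\qquad \bar z_j=(\bar x_j;\bar y_j)\in\mathbb R^{2m},$$

and write $Z=(X;Y)=[z_1,\ldots,z_n]$ and $\bar Z=(\bar X;\bar Y)=[\bar z_1,\ldots,\bar z_n]$.

If all $|\lambda_i|\le1$ in (1), then $n^{-1}\bar X\bar X^\top\to\sum_{|\lambda_i|=1}v_iv_i^*$. The rank of this limit is smaller than that of $\bar X$ whenever a decaying mode is present.

Below, $\mathcal R$ denotes the range and $\|\cdot\|$ the Euclidean or Frobenius norm. The distance between two subspaces is that between their orthogonal projectors. Positive constants $c,C$ are independent of $n$ and may change from line to line.

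## 3. Total least squares DMD

**Algorithm 1** (TLS DMD [3]) Given $X,Y$ and $\rho\le m$:

1. Let $V_\rho$ contain the leading $\rho$ right singular vectors of $Z$.
2. Put $\hat X=XV_\rho$ and $\hat Y=YV_\rho$.
3. Compute the thin singular value decomposition $\hat X=U\Sigma V^\top$.
4. For each eigenpair $(\hat\lambda,w)$ of $U^\top\hat YV\Sigma^{-1}$, return $\hat\lambda$ and $\hat w=Uw/\|w\|$.

The known convergence theorem rests on the following assumption.

**Assumption 1** The $e_j$ are i.i.d. with mean $0$ and covariance $\sigma^2I$, and $\Gamma=\lim n^{-1}\bar X\bar X^\top$ exists.

**Theorem 2** ([4, Theorems 11 and 13]) Under Assumption 1, let $\operatorname{rank}\bar X=\operatorname{rank}\Gamma=r$ and $\mathcal R(\bar X)=\mathcal R(\bar Y)$ for large $n$. If $\rho=r$, then with probability one each computed eigenvalue converges to an eigenvalue of $A$, and the accumulation points of its eigenvectors lie in the corresponding invariant subspace.

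Aishima later treated a projected variant [8] and TLS regression with collinearity and exact observations [9]. Shklyar [10] proved strong consistency of TLS under much weaker growth conditions on the Gram matrix. To our knowledge, these results all concern the case where the retained singular subspace converges to a signal subspace. When $\rho>r$, the noise selects $\rho-r$ of the retained directions, and these do not converge.

Overestimated orders have been studied for other purposes or other estimators. Examples are the selection of true modes in DMD and matrix pencil methods [11, 12], least squares fitting of sinusoids [13], and large factor models [14]. We know of no almost sure analysis of Algorithm 1 with $\rho>r$.

## 4. Proposed model and reduction to a pencil

**Problem 3** Let $\Gamma$ have rank $r\ge1$, and assume that $\mathcal S=\mathcal R(\Gamma)$ satisfies

$$A\mathcal S\subset\mathcal S,\qquad\sum_{j=1}^\infty\operatorname{dist}(\bar x_j,\mathcal S)^2<\infty .$$

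Find the eigenpairs of $B=A|_{\mathcal S}$.

This includes the signals of Theorem 2. It also includes every orbit (1) with $\max_i|\lambda_i|=1$, for which $B$ carries the persistent modes.

**Assumption 4** Assumption 1 holds, $e_1$ has a Lebesgue density, and $\mathbb E\|e_1\|^4<\infty$.

From now on, Algorithm 1 is applied to Problem 3 under Assumption 4, with fixed $m$ and $r<\rho\le m$. Put

$$q=\rho-r,\qquad d=m-r,\qquad D=m(2m+1).$$

Thus $D$ is the dimension of the space of symmetric $2m\times2m$ matrices.

The map $N\mapsto NN^\top$ is a submersion on nonsingular matrices, so $M_n=ZZ^\top$ has a density for $n\ge2m$. Hence its dominant $\rho$-dimensional eigenspace $\mathcal W_n=\mathcal R((\hat X;\hat Y))$ is almost surely unique and has an absolutely continuous law. In particular, $\hat X$ has rank $\rho$ and the algorithm is well defined with probability one.

After an orthogonal change of coordinates, $\mathcal S=\mathbb R^r\times\{0\}$. Split $z\in\mathbb R^{2m}$ as $(x';x'';y';y'')$ with $x',y'\in\mathbb R^r$, and use the linear coordinates

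$$\pi z=x',\qquad\Lambda z=(y'-Bx';\,x'';\,y'')\in\mathbb R^{r+2d}.$$

The space $\mathcal G=\ker\Lambda$ is the graph of $B$. Write $J$ for the inverse of $\pi|_{\mathcal G}$ and $\Lambda^{-1}$ for the inverse of $\Lambda|_{\mathcal G^\perp}$. In the coordinates $(\pi,\Lambda)$, with probability one,

$$\mathcal W_n=\mathcal R\begin{pmatrix}I&0\\E&F\end{pmatrix},\qquad E=(E_0;E_1;E_2),\quad F=(T;P;Q),\tag{2}$$

where the three blocks have $r,d,d$ rows and $F$ has $q$ columns.

We call $\mathcal V_n=\mathcal R(F)$ the *spurious subspace*. It belongs to the Grassmannian $\mathrm{Gr}$ of $q$-planes in $\mathbb R^{r+2d}$, whose dimension is $g=q(2m-\rho)\ge2$. Let $\mu$ be the invariant probability measure on $\mathrm{Gr}$. The basis $F$ is orthonormal unless we specify another normalization.

Let $\Pi$ be the orthogonal projector onto $\mathcal G$, and let $K_n$ be the restriction of $n^{-1}\Pi\bar Z\bar Z^\top\Pi$ to $\mathcal G$. Then $K_n$ tends to a positive definite $K$. With $\tau=n^{-1/2}$, define $\Xi=\Xi_n$ by

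$$n^{-1}M_n-\sigma^2I=\begin{pmatrix}K_n&0\\0&0\end{pmatrix}+\tau\begin{pmatrix}\Xi^{11}&\Xi^{12}\\\Xi^{21}&\Xi^{22}\end{pmatrix}\quad\text{on }\mathcal G\oplus\mathcal G^\perp.\tag{3}$$

Since $\sum\|(I-\Pi)\bar z_j\|^2<\infty$, the Cauchy–Schwarz inequality shows that $\mathbb E\,\Xi_n$ is bounded. The entries of $z_jz_j^\top$ have variance $O(1+\|\bar z_j\|^2)$, and partial summation gives $\sum_{j\ge2}(1+\|\bar z_j\|^2)/(j\log^2j)<\infty$. Kolmogorov's convergence criterion and Kronecker's lemma therefore yield

$$\|\Xi_n\|\le\log n\quad\text{for all large }n,\text{ with probability one.}\tag{4}$$

The next two lemmas are deterministic.

**Lemma 5** Let $n$ be large and $\|\Xi\|\le\log n$. There is $\Delta:\mathcal G\to\mathcal G^\perp$ with $\|\Delta\|\le C\|\Xi\|$ and

$$\Xi^{21}+\tau\Xi^{22}\Delta=\Delta(K_n+\tau\Xi^{11}+\tau^2\Xi^{12}\Delta)\tag{5}$$

such that (2) holds with

$$E=\tau\Lambda\Delta J(I+\tau\pi\Delta J)^{-1},\qquad\mathcal V_n=\bigl(\Lambda-E\pi(I-\tau\Delta^\top)\bigr)\,\mathcal U_n.\tag{6}$$

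Here $\mathcal U_n$ is the invariant subspace of $\Xi^{22}-\tau\Xi^{21}\Delta^\top$ for its $q$ largest eigenvalues. In particular, $\|E\|$ and $\operatorname{dist}(\mathcal V_n,\Lambda\mathcal U_n)$ are at most $C\tau\|\Xi\|$.

**Proof** By the Davis–Kahan theorem [15], the dominant $r$-dimensional eigenspace of (3) is $(I+\tau\Delta)\mathcal G$ with $\|\Delta\|\le C\|\Xi\|$. Its invariance is equation (5). Its orthogonal complement is $(I-\tau\Delta^\top)\mathcal G^\perp$. In this parametrization, (3) acts on the complement as $\tau(\Xi^{22}-\tau\Xi^{21}\Delta^\top)$, which thus has real eigenvalues. Hence

$$\mathcal W_n=(I+\tau\Delta)\mathcal G\oplus(I-\tau\Delta^\top)\mathcal U_n,$$

and column elimination gives (6). (QED)

We always use this choice of $E$. Factor $P=\Omega R$, where $\Omega\in\mathbb R^{d\times q}$ has orthonormal columns, and set

$$H=\Omega^\top Q,\qquad p(\zeta)=\det(H-\zeta R),\qquad\chi(\zeta)=\det(B-\zeta I).$$

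**Lemma 6** The computed eigenvalues are the zeros of $f=\det L$, where

$$L(\zeta)=\begin{pmatrix}B-\zeta I+E_0+E_1^\top(E_2-\zeta E_1)&T+E_1^\top(Q-\zeta P)\\\Omega^\top(E_2-\zeta E_1)&H-\zeta R\end{pmatrix}.$$

The computed eigenvectors are multiples of $(u_1;E_1u_1+Pu_2)$ with $L(\hat\lambda)(u_1;u_2)=0$. For bounded $E$ and $F$,

$$f=\chi p+O(\|E\|)\quad\text{coefficientwise}.\tag{7}$$

If $\lambda$ is an eigenvalue of $B$ of geometric multiplicity one, write $\operatorname{adj}(B-\lambda I)=v\ell^\top\ne0$. Then

$$f(\lambda)=p(\lambda)\,\ell^\top E_0v-\ell^\top T\operatorname{adj}(H-\lambda R)\,\Omega^\top(E_2-\lambda E_1)v+O(\|E\|^2).\tag{8}$$

**Proof** The algorithm solves $U^\top(\hat Y-\zeta\hat X)u=0$ and returns a multiple of $\hat Xu$. Changing the bases of $\mathcal W_n$ and of $\mathcal R(U)=\mathcal R(\hat X)$ gives an equivalent pencil. By (2), we may replace $\hat X,\hat Y,U$ by

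$$\begin{pmatrix}I&0\\E_1&P\end{pmatrix},\qquad\begin{pmatrix}B+E_0&T\\E_2&Q\end{pmatrix},\qquad\begin{pmatrix}I&0\\E_1&\Omega\end{pmatrix}.$$

This gives $L$ and (7). At $E=0$, the matrix $L(\lambda)$ is singular, and its adjugate is

$$\begin{pmatrix}p(\lambda)v\ell^\top&-v\ell^\top T\operatorname{adj}(H-\lambda R)\\0&0\end{pmatrix}.$$

Jacobi's formula gives (8). (QED)

By (7), a true eigenvalue can be lost only when $H-\zeta R$ is nearly a singular pencil. The sensitivity of singular pencils is well known; see [16] for a probabilistic treatment. We must decide how closely the random sequence $\mathcal V_n$ approaches such configurations infinitely often.

## 5. Theory of the spurious subspace

The guiding fact is that a random walk is recurrent in dimension two, whereas in dimension three it escapes at almost the diffusive speed [17]. We begin with a local limit lemma, proved by the classical method of splitting off a bounded component of a density.

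**Lemma 7** Fix $b>0$. Let $\mathcal I$ be a set of $k$ indices with $\sum_{j\in\mathcal I}\|\bar z_j\|^2\le bk$. The law of $S=k^{-1/2}\sum_{j\in\mathcal I}z_jz_j^\top$ is the sum of a measure of mass at most $Ce^{-ck}$ and a measure with a density $\varphi$ such that

(a) $\varphi\le C$ and $|\varphi(x)-\varphi(y)|\le C(\|x-y\|+e^{-ck})$;

(b) $\int_{\mathcal T}\varphi\le C\sup_x\operatorname{vol}\{y\in\mathcal T:\|y-x\|\le1\}$ for every Borel set $\mathcal T$.

The constants do not depend on $\mathcal I$. In particular, these bounds apply to $\Xi_n$, which is a translate of such an $S$. Moreover:

(c) the densities $\varphi_n$ so obtained for $\Xi_n$ satisfy $\liminf_n\inf_{\mathcal T}\varphi_n>0$ for every bounded $\mathcal T$;

(d) for any Borel sets $\mathcal T_n$, the probability that $\Xi_n\in\mathcal T_n$ infinitely often is $0$ or $1$.

**Proof** For bounded $k$, take $\varphi=0$. Otherwise, at least $k/2$ indices satisfy $\|\bar z_j\|^2\le2b$, and we form $\lfloor k/4m\rfloor$ disjoint groups of $2m$ of them. The sum over a group has a density. Because translation is continuous in $L^1$, this density depends continuously in $L^1$ on the vectors $\bar z_j$ of the group. All these densities thus lie in one compact subset of $L^1$, which is uniformly integrable and tight. So each equals $(h+h')/2$ for probability densities $h,h'$, where $h\le C$ and $h$ vanishes outside a fixed ball.

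Choose between $h$ and $h'$ by independent fair coins. Outside an event of probability $Ce^{-ck}$, at least $2l$ groups use $h$, where $l=\lfloor k/32m\rfloor$. Condition on such an outcome of the coins, and on all summands outside the first $2l$ of these groups. Then $S=x_0+S'+S''$, where $S'$ and $S''$ are independent and each is $k^{-1/2}$ times a centered sum over $l$ groups.

The bounds on $h$ and its support give

$$|\hat h(t)|\le\exp\bigl(-c\min(\|t\|^2,1)\bigr),\qquad\int|\hat h|^2\le C.$$

Hence the characteristic functions of $S'$ and $S''$ have modulus at most $e^{-c\|t\|^2}$ for $\|t\|\le\sqrt k$, and $L^1$ norm at most $Ce^{-ck}$ on the remaining region. Fourier inversion proves (a) for their densities. Convolution and averaging preserve (a).

By Hoeffding's inequality, the density of $S'+S''$ at $x$ is at most

$$C\,\mathbb P(\|S'\|\ge\|x\|/2)+C\,\mathbb P(\|S''\|\ge\|x\|/2)\le Ce^{-c\|x\|^2}.$$

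Summing over a lattice of unit balls and averaging proves (b).

For (c), the means and covariances of $\Xi_n$ are bounded. Lindeberg's condition holds because $\mathbb E\|e_1\|^4<\infty$ and $\max_{j\le n}\|\bar z_j\|^2=o(n)$. Every subsequence therefore has a further one along which $\Xi_n$ has a Gaussian limit law and, by (a), $\varphi_n$ converges locally uniformly to a continuous function. This function is a density of the Gaussian law, so it is positive everywhere.

For (d), fix $j$. By (a) and tightness after centering, a fixed shift changes the law of $M_n-M_j$ by $o(1)$ in total variation. For each $n$, the event depends only on $M_n,M_{n+1},\ldots$. By the Markov property, its conditional probability given $e_1,\ldots,e_j$ is therefore constant. Lévy's zero-one law completes the proof. (QED)

The next two lemmas identify sets that $\mathcal V_n$ eventually avoids.

**Lemma 8** For every Borel set $\mathcal B\subset\mathrm{Gr}$ and all large $n$, uniformly in $\mathcal B$,

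$$\mathbb P(\mathcal V_n\in\mathcal B,\ \|\Xi_n\|\le\log n)\le C(\log n)^D\mu(\mathcal B)+Ce^{-cn}.$$

**Proof** By Lemma 7(a), it suffices to bound the volume of the corresponding set of $\Xi$. Put $\kappa=r(2m-\rho)$. Parametrize $\sqrt n\operatorname{diag}(K_n,0)+\Xi$ by its dominant $\rho$-plane $\mathcal W$ and its compressions to $\mathcal W$ and $\mathcal W^\perp$. If $\omega_1>\cdots>\omega_{2m}$ are its eigenvalues, the Jacobian is a constant multiple of

$$\prod_{i\le\rho<j}(\omega_i-\omega_j)\le Cn^{\kappa/2}(\log n)^g.$$

For fixed $\mathcal W$, the compressions lie in a ball of radius $\log n$ and dimension $D-\kappa-g$.

It remains to measure the set of $\mathcal W$ that occur. Cover $\mathrm{Gr}$ by the finitely many charts in which $q$ specified rows of $F$ form $I$ and the other entries have modulus at most one. Column operations in (2) annihilate the same rows of $E$. By Lemma 5, the other $\kappa$ entries of $E$ remain $O(\tau\log n)$. The free entries of $E$ and $F$ form a standard chart for $\rho$-planes, and invariant measures are comparable to Lebesgue measure on bounded parts of such charts. Thus the set of $\mathcal W$ has measure at most $C(\tau\log n)^\kappa\mu(\mathcal B)$. Multiplying the three bounds proves the lemma. (QED)

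We use two facts from semialgebraic geometry. A bounded semialgebraic set of dimension $k$ is covered by $O(\delta^{-k})$ balls of radius $\delta\le1$ [18]. A continuous semialgebraic function $\psi\ge0$ with nonempty zero set $\mathcal Z$ satisfies the Łojasiewicz inequality $\psi\ge c\operatorname{dist}(\cdot,\mathcal Z)^C$ on each closed ball [19].

**Lemma 9** Let $\mathcal B\subset\mathrm{Gr}$ be semialgebraic of codimension at least three, and let $\beta>0$. With probability one, $\operatorname{dist}(\mathcal V_n,\mathcal B)>n^{-\beta}$ for all large $n$.

**Proof** We may assume $\beta<1/2$. The process $N_n=\sqrt n\,\Xi_n^{22}$ has independent increments with bounded variances and summable means. Hence $\mathbb E\|N_{n+k}-N_n\|^2\le Ck$.

Let $\nu$ be a large power of two and $\delta=\nu^{-\beta}$. Cover $\Lambda^{-1}\mathcal B$ by $C\delta^{3-g}$ balls of radius $\delta$. For a center $\mathcal U$, let $\phi(N)\in\mathbb R^g$ be the block of $N$ that maps $\mathcal U$ to its orthogonal complement in $\mathcal G^\perp$. Suppose that $\nu\le n<2\nu$, $\|\Xi_n\|\le\log n$ and $\operatorname{dist}(\mathcal V_n,\mathcal B)\le n^{-\beta}$. By Lemma 5, $\mathcal U_n$ is within $C\delta$ of some center, and it is invariant under $N_n+O(\log^2n)$. For that center,

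$$\|\phi(N_n)\|\le t:=C\delta\sqrt\nu\log\nu.\tag{9}$$

Fix a center, and stop at the first time in $[\nu,2\nu)$ at which (9) holds. By Chebyshev's inequality, at each of the next $\lfloor ct^2\rfloor\le\nu$ times we have $\|\phi(N_j)\|\le2t$ with conditional probability at least $1/2$. On the other hand, Lemma 7(b) gives

$$\sum_{j=\nu}^{3\nu}\mathbb P(\|\phi(N_j)\|\le2t)\le C\nu\,(t/\sqrt\nu)^g.$$

So (9) occurs during $[\nu,2\nu)$ with probability at most $C(t/\sqrt\nu)^{g-2}$. The union over the centers has probability at most $C\nu^{-\beta}(\log\nu)^{g-2}$, which is summable over powers of two. The Borel–Cantelli lemma and (4) finish the proof. (QED)

**Corollary 10** Let $\psi(T,R,H)\ge0$ be continuous and semialgebraic. Suppose that its zero set $\mathcal Z$ has codimension at least three and is invariant under

$$(T,R,H)\mapsto(TS,\Theta RS,\Theta HS)$$

for nonsingular $S$ and orthogonal $\Theta$. Then $\psi\ge n^{-o(1)}$ along the computed sequence, with probability one.

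**Proof** Consider the full rank matrices $(T;\Omega R;\Omega H+Q')$ with $(T,R,H)\in\mathcal Z$, $\Omega^\top\Omega=I$ and $\Omega^\top Q'=0$. By the invariance under $\Theta$, only $\mathcal R(\Omega)$ matters in the choice of $\Omega$. These matrices thus form a set of dimension at most

$$[q(r+2q)-3]+2q(d-q)=g+q^2-3.$$

By the invariance under $S$, their ranges form a set $\mathcal B$ of codimension at least three in $\mathrm{Gr}$. With $\Omega$ and $Q'$ fixed, the map $(T,R,H)\mapsto F$ is an isometry. Lemma 9 therefore gives $\operatorname{dist}((T,R,H),\mathcal Z)\ge n^{-o(1)}$. Now apply the Łojasiewicz inequality. (QED)

In codimension two, the behavior is the opposite.

**Lemma 11** Fix $\mathcal V_*\in\mathrm{Gr}$, a real $(r+2d)\times r$ matrix $E_*$, and a smooth chart $(\xi,\xi')\in\mathbb R^2\times\mathbb R^{g-2}$ centered at $\mathcal V_*$. Let $\mathcal B_n$ be Borel sets. Assume that, uniformly for small $\xi'$ and large $n$, the sections $\{\xi:(\xi,\xi')\in\mathcal B_n\}$ have area between $c/n$ and $C/n$ and lie within $o(1)$ of the origin. Then, with probability one, there is a subsequence along which

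$$\mathcal V_n\in\mathcal B_n,\qquad\mathcal V_n\to\mathcal V_*,\qquad\sqrt n\,E\to E_*.$$

**Proof** Choose $\Xi_*$ so that $\Xi_*^{22}$ is the orthogonal projector onto $\Lambda^{-1}\mathcal V_*$ and $\Lambda\Xi_*^{21}K^{-1}J=E_*$. Apply the implicit function theorem to (5), and use (6) and the spectral gap of $\Xi_*^{22}$. This shows that $(\mathcal V_n,E/\tau)$ is a smooth function of $(\Xi,\tau,K_n)$ near $(\Xi_*,0,K)$. At $\tau=0$ and $K_n=K$, it equals $(\Lambda\mathcal U,\Lambda\Xi^{21}K^{-1}J)$, where $\mathcal U$ is the dominant $q$-plane of $\Xi^{22}$. This is a submersion in $\Xi$.

We can therefore complete $(\xi,\xi',\sqrt nE)$, by fixed linear functions of $\Xi$, to maps $\Psi_n$ that converge in $C^1$ to a diffeomorphism $\Psi$ on a small ball about $\Xi_*$. For large $n$, these maps are uniformly bi-Lipschitz, and their images contain a fixed small box centered at $\Psi(\Xi_*)$. Let $\mathcal T_n$ be the preimage of the part of this box where $(\xi,\xi')\in\mathcal B_n$. By Fubini's theorem,

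$$\operatorname{vol}\mathcal T_n\asymp1/n,\qquad\operatorname{vol}\{y\in\mathcal T_n:\|y-x\|\le t\}\le Ct^{D-2}/n.\tag{10}$$

By Lemma 7(a) and (c), the events $\mathcal A_n=\{\Xi_n\in\mathcal T_n\}$ have probability $\asymp1/n$.

Call $n$ *good* if $\sum_{j=n-k+1}^n\|\bar z_j\|^2\le bk$ for all $k\le n$. By the Hardy–Littlewood maximal inequality, at most $b^{-1}\sum_{j\le N}\|\bar z_j\|^2$ integers $n\le N$ fail to be good. Fix $b$ so that this is at most $N/4$ for all $N$. Then the sum of $\mathbb P(\mathcal A_n)$ over good $n\le N$ is at least $c\log N$ for large $N$.

For good $n$, Lemma 7(b) and (10) with $t=\sqrt{k/n}$ give

$$\mathbb P(\mathcal A_n\mid e_1,\ldots,e_{n-k})\le Ct^{-D}\,t^{D-2}/n+Ce^{-ck}\le C/k.$$

Summing over good indices only, we get $\sum_{j,n\le N}\mathbb P(\mathcal A_j\cap\mathcal A_n)\le C\log^2N$. The Kochen–Stone lemma [20] now yields

$$\mathbb P(\mathcal A_n\text{ infinitely often})\ge\limsup_N\frac{\bigl(\sum_{n\le N}\mathbb P(\mathcal A_n)\bigr)^2}{\sum_{j,n\le N}\mathbb P(\mathcal A_j\cap\mathcal A_n)}>0.$$

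By Lemma 7(d), this probability is one. Finally, shrink the box along a sequence and select a diagonal subsequence. (QED)

## 6. Convergence analysis of eigenpairs

Let $\lambda$ be an eigenvalue of $B$ of algebraic multiplicity $a$. Define the exponent $\alpha$ by the following table.

| Truncation rank and dimension | $\lambda$ real | $\lambda$ nonreal |
|---|---|---|
| $\rho=r+1,\ m=r+1$ | $0$ | $0$ |
| $\rho=r+1,\ m=r+2$ | $1/(6a+4)$ | $1/(6a)$ |
| $\rho=r+1,\ m\ge r+3$ | $1/(2a+2)$ | $1/(2a)$ |
| $\rho\ge r+2$ | $1/(2a+4)$ | $1/(2a+2)$ |

**Theorem 12** (Eigenvalues) Let Algorithm 1 be applied to Problem 3 under Assumption 4, with $r<\rho\le m$. The following hold with probability one.

(i) If $0<\theta<\alpha$, then for all large $n$ at least $a$ computed eigenvalues, counted with multiplicity, lie within $n^{-\theta}$ of $\lambda$.

(ii) If $\lambda$ has geometric multiplicity one, then

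$$\limsup_{n\to\infty}\ n^\alpha\min_{\hat\lambda}|\hat\lambda-\lambda|>0,$$

where the minimum is over all $\rho$ computed eigenvalues.

**Proof** For a polynomial $h$ and $0<\delta\le1$, put $\|h\|_\delta=\max_{|\zeta-\lambda|\le\delta}|h(\zeta)|$. For bounded degrees, rescaling and compactness give

$$\|h\|_\delta\asymp\max_j|h^{(j)}(\lambda)|\delta^j,\qquad\|h_1h_2\|_\delta\asymp\|h_1\|_\delta\|h_2\|_\delta.$$

In particular, $\|\chi p\|_\delta\asymp\delta^a\|p\|_\delta$. In the last two rows of the table, define $s\in\{0,1,2\}$ by $\alpha=1/(2a+2s)$.

*Proof of (i).* Let $\delta=n^{-\theta}$. It suffices to show that, for some $\gamma>0$, with probability one,

$$\delta^a\|p\|_\delta\ge cn^{-1/2+\gamma}\quad\text{for all large }n.\tag{11}$$

Indeed, $\|E\|=O(\tau\log n)$ by (4) and Lemma 5. By (7) and (11), every subsequential limit of the polynomials $t\mapsto f(\lambda+\delta t)/\|\chi p\|_\delta$ is then nonzero and divisible by $t^a$. Hurwitz's theorem gives (i).

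*Case $q\ge2$.* Every fiber of the map $(R,H)\mapsto p$ has codimension at least $q+1$. For $p=0$, this follows from Waterhouse's theorem that the singular $q\times q$ pencils form an algebraic set of codimension $q+1$ [21]. For $p\ne0$, choose a real $\zeta_0$ with $p(\zeta_0)\ne0$, and put $S=H-\zeta_0R$. Then $p$ prescribes $\det S$, a condition of codimension one. It also prescribes the characteristic polynomial of $S^{-1}R$. This confines $S^{-1}R$ to finitely many similarity classes, each of codimension at least $q$.

Let $\psi=\sum_{j\le s}|p^{(j)}(\lambda)|$. Among real polynomials of degree at most $q$, the equation $\psi=0$ has codimension $3$ for real $\lambda$ and $\min(4,q+1)\ge3$ for nonreal $\lambda$. By the fiber bound, Corollary 10 applies. Hence $\|p\|_\delta\ge\delta^sn^{-o(1)}$, which proves (11).

*Case $q=1$, $d\ge3$.* The set $\{P=0\}$ has codimension $d$, so Lemma 9 gives $|R|=\|P\|\ge n^{-o(1)}$. Since $|p'(\lambda)|=|R|$ and $|p(\lambda)|\ge|\operatorname{Im}\lambda|\,|R|$, we again have $\|p\|_\delta\ge\delta^sn^{-o(1)}$.

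*Case $q=1$, $d=2$.* Take $R=\|P\|$ and $\Omega=P/R$. Put $\eta=n^{-1/2+\gamma}\delta^{-a}$. Let $\eta'=\eta/\delta$ for real $\lambda$, and $\eta'=\eta$ otherwise. Consider

$$\mathcal B_n=\{0<R\le\eta',\ |H-R\operatorname{Re}\lambda|\le\eta\}.\tag{12}$$

These inequalities persist when the unit vector $F$ is shortened, so $\mu(\mathcal B_n)$ is at most a constant times the volume they define in the unit ball. Integrating first over $Q$ gives

$$\mu(\mathcal B_n)\le C\eta'^2\eta=Cn^{-3/2+3\gamma+\theta/(2\alpha)}.$$

For small $\gamma>0$, the exponent is less than $-1$. By Lemma 8, (4) and the Borel–Cantelli lemma, $\mathcal V_n\notin\mathcal B_n$ eventually. Then $\|p\|_\delta\ge c\eta$, which is (11).

*Proof of (ii).* Now let $\delta=n^{-\alpha}$. We will find a subsequence along which $F$ is bounded and

$$\|E\|=O(\tau),\qquad\delta^a\|p\|_\delta=O(\tau),\qquad|f(\lambda)|\ge c\tau.\tag{13}$$

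Then $\|f\|_\delta=O(\tau)$ by (7). By the Schwarz lemma, every zero of $f$ is at distance at least $\delta|f(\lambda)|/(2\|f\|_\delta)\ge c\delta$ from $\lambda$, as required. In each case we use Lemma 11 with $\mathcal V_*=\mathcal R((T_*;P_*;Q_*))$ and $E_*=(0;0;E_{*2})$. This ensures the first bound in (13).

*Last two rows of the table.* Let $B'_*$ be a real $q\times q$ companion matrix having $\lambda$ as an eigenvalue of multiplicity $s$. It exists because $q\ge s$ for real $\lambda$ and $q\ge2s$ otherwise. Take

$$P_*=(I;0),\qquad Q_*=(B'_*;0).\tag{14}$$

Since $\operatorname{adj}(B'_*-\lambda I)\ne0$, there are real $T_*$ and $E_{*2}$ with

$$\ell^\top T_*\operatorname{adj}(B'_*-\lambda I)P_*^\top E_{*2}v\ne0.$$

Near $\mathcal V_*$, normalize the top $q$ rows of $P$ to be $I$, and take $R=(P^\top P)^{1/2}$. Then $p(\zeta)=\det R\,\det(B'-\zeta I)$, where $B'=P^\dagger Q$ and $\dagger$ denotes the pseudoinverse.

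The map $\mathcal V\mapsto B'$ is a submersion, and so is the characteristic polynomial map at a companion matrix. Hence the equations $p^{(j)}(\lambda)=0$ for $j<s$ define a submanifold through $\mathcal V_*$ of codimension at most two. Choose a chart in which it contains $\{\xi=0\}$, and put $\mathcal B_n=\{\|\xi\|\le\tau\}$. On $\mathcal B_n$ we have $\|p\|_\delta=O(\tau+\delta^s)$, and $\delta^{a+s}=\tau$. Together with (8), this proves (13).

*Case $q=d=1$.* Choose a unit vector $T_*$ with $\ell^\top T_*\ne0$, and take $P_*=Q_*=0$ and $E_{*2}v\ne0$. Normalize $\|T\|=1$ with $T$ near $T_*$. Use $\Omega=1$, $\xi=(P,Q)$ and $\mathcal B_n=\{\|\xi\|\le\tau\}$. Both coefficients of $p=Q-\zeta P$ are $O(\tau)$, so (8) gives (13) with $\delta=1$.

*Case $q=1$, $d=2$.* Use the same $T_*$ and normalization, with $P_*=0$, $Q_*=(0;1)$ and $\xi=P$. Choose $E_{*2}$ so that the first entry of $E_{*2}v$ is nonzero. Define $\mathcal B_n$ by (12) with $\gamma=0$ and $\theta=\alpha$. Then $\eta,\eta'\to0$ and $\eta'^2\eta=1/n$.

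For fixed $Q$ near $Q_*$ and each $R\le\eta'$, condition (12) confines $\Omega$ to two arcs of length $\asymp\eta$ near the directions orthogonal to $Q$. The sections thus have area $\asymp1/n$, and Lemma 11 applies. Along the resulting subsequence, $\|p\|_\delta=O(\eta)=O(\tau\delta^{-a})$, and $\Omega$ accumulates only at $\pm(1;0)$. So (8) gives (13). (QED)

For $\rho=r$, the argument for (i) applies with $p=1$ and gives the exponent $1/(2a)$. We obtain the following extension of the eigenvalue statement in Theorem 2.

**Corollary 13** Let $r\le\rho\le m$. Unless $\rho=m=r+1$, one can select $r$ of the computed eigenvalues so that they converge, with probability one, to the eigenvalues of $B$ with their multiplicities. If $\rho=m=r+1$, then with probability one no selection converges to any eigenvalue of geometric multiplicity one.

For example, let $A=\operatorname{diag}(1,1/2)$ and $\bar x_j=(1;2^{-j})$, with Gaussian noise. The noiseless data have rank two, yet the algorithm with $\rho=2$ almost surely fails to converge to the eigenvalue $1$. Adding a third sensor that records only noise restores convergence. The exponent is then $1/10$ for $\rho=2$ and $1/6$ for $\rho=3$.

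We turn to the eigenvectors. Let $\mathcal E_\lambda\subset\mathbb C^m$ be the eigenspace of $B$ for $\lambda$.

**Theorem 14** (Eigenvectors) Under the hypotheses of Theorem 12, the following hold with probability one.

(i) Suppose that $\lambda$ is nonreal or has geometric multiplicity at least two. For each $\beta>0$ and all large $n$, every computed eigenpair satisfies

$$\operatorname{dist}(\hat w,\mathcal E_\lambda)\le n^\beta\bigl(|\hat\lambda-\lambda|+n^{-1/2}\bigr).$$

Hence, if $\alpha>0$, the eigenvectors of the $a$ computed eigenvalues nearest to $\lambda$ have error at most $n^{-\alpha+o(1)}$.

(ii) If $\lambda$ is real and simple, then $\limsup_n\min_{\hat w}\operatorname{dist}(\hat w,\mathcal E_\lambda)>0$, where the minimum is over all computed eigenvectors.

**Proof** (i) If $\lambda$ is nonreal, let $\ell^\top$ be a left eigenvector of $B$ for $\lambda$. Its real and imaginary parts are linearly independent. If $\lambda$ is real, let the rows of $\ell^\top\in\mathbb R^{2\times r}$ be independent left eigenvectors. The real linear map

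$$(T,R,H)\mapsto\Phi=(\ell^\top T;\,H-\lambda R)$$

is onto $\mathbb C^{(q+1)\times q}$ in the first case and onto $\mathbb R^{(q+2)\times q}$ in the second. The rank deficient matrices have real codimension four and three, respectively. Corollary 10 gives $\sigma_{\min}(\Phi)\ge n^{-o(1)}$.

Put $\varepsilon=|\hat\lambda-\lambda|+\tau$. We may assume $\varepsilon\le n^{-\beta}$, since otherwise the claim is trivial. A unit null vector $(u_1;u_2)$ of $L(\hat\lambda)$ satisfies

$$\|(B-\lambda I)u_1+Tu_2\|+\|(H-\lambda R)u_2\|\le C(\varepsilon+\|E\|).\tag{15}$$

Thus $\|\Phi u_2\|=O(\varepsilon\log n)$, and so $\|u_2\|\le n^{o(1)}\varepsilon$. By (15), the same bound holds for $\|(B-\lambda I)u_1\|$. The formula for $\hat w$ in Lemma 6 proves (i).

(ii) Use (14) and the normalization following it, now with $T_*=0$ and $B'_*=\operatorname{diag}(\lambda,\lambda+1,\ldots,\lambda+1)$. Let $v$ and $\ell$ be real right and left eigenvectors of $B$ for $\lambda$, so that $\ell^\top v\ne0$. Near $\mathcal V_*$, the matrix $B'=P^\dagger Q$ has a simple eigenvalue $\lambda'$ near $\lambda$. Its right and left eigenvectors $v',\ell'$ can be chosen smoothly, with $\ell'^\top v'=1$ and both equal to the first coordinate vector at $\mathcal V_*$.

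The map $\xi=(\lambda'-\lambda,\ \ell^\top Tv')$ is a submersion, so it is part of a chart. Apply Lemma 11 with $\mathcal B_n=\{\|\xi\|\le\tau\}$ and $E_*=(0;0;E_{*2})$, where the first entry of $E_{*2}v$ is nonzero. Along the resulting subsequence, $\lambda'-\lambda=O(\tau)$. The row vector $\ell^\top T(I-v'\ell'^\top)$ lies in the row space of $B'-\lambda'I$. Hence, for some bounded vectors $y$,

$$\ell^\top T=y^\top(B'-\lambda I)+O(\tau).\tag{16}$$

Suppose that some computed eigenvectors approach $\mathcal E_\lambda$ along a further subsequence. After scaling, $u_1\to v$ and $u_2\to0$. The corresponding $\hat\lambda$ are bounded, because the coefficient of $\zeta$ in $L$ tends to $-I$. The two block rows of $L(\hat\lambda)u=0$ give

$$(\lambda-\hat\lambda)\ell^\top u_1+\ell^\top Tu_2=O(\tau),\qquad(B'-\hat\lambda I)u_2=-P^\dagger(E_2-\hat\lambda E_1)u_1.\tag{17}$$

By (16) and (17), $(\lambda-\hat\lambda)(\ell^\top u_1-y^\top u_2)=O(\tau)$, and so $\hat\lambda-\lambda=O(\tau)$. Multiply the second equation in (17) by $\ell'^\top/\tau$. The left side is $(\lambda'-\hat\lambda)\ell'^\top u_2/\tau$, which tends to zero. The right side tends to minus the first entry of $E_{*2}v$. This is a contradiction. (QED)

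These failures occur at rare sample sizes, as the next statement shows.

**Proposition 15** Under the hypotheses of Theorem 12, let $\lambda$ be simple. The nearest computed eigenvalue and its eigenvector have errors of order $n^{-1/2}$ in probability, even when $\rho=m=r+1$.

**Proof** Consider the $\Xi$ for which $\Xi^{22}$ has a unique dominant $q$-plane $\mathcal U$, and a basis of $\Lambda\mathcal U$ satisfies $\det(P^\top(Q-\lambda P))\ne0$. They form an open set with null complement. By tightness and Lemma 7(a), some compact subset of it contains $\Xi_n$ with probability as close to one as we wish, for all large $n$.

On this subset, Lemma 5 gives $\|E\|\le C\tau$ and $|p(\lambda)|\ge c$. By (7), $f(\lambda)=O(\tau)$ and $|f'(\lambda)|\ge c$. So $f$ has a zero within $\rho|f(\lambda)/f'(\lambda)|=O(\tau)$ of $\lambda$. Since $(H-\lambda R)^{-1}$ is bounded, (15) gives the eigenvector bound. (QED)

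Finally, Assumption 1 alone would not suffice for Corollary 13. Let $m=\rho=3$, $A=I$ and $\bar x_j=(1;0;0)$, so that $r=1$. Form an orthonormal basis of $\mathbb R^6$ from a vector $b_0\in\mathcal G$, the vector $b_1$ orthogonal to it in the $(x',y')$-plane, and the coordinate vectors $b_2,\ldots,b_5$ of $(x'';y'')$. Let $e_j$ be uniform on the twelve vectors $\pm\sqrt6\,b_i$. Then $\Xi_n^{22}$ is diagonal. In the Gaussian limit, its diagonal entries are distinct and exchangeable, and $\Xi^{21}$ has a density.

With probability tending to $1/10$, the two largest diagonal entries belong to $b_1$ and $b_2$. On this event, Lemma 5 gives

$$T=(1,0),\qquad P=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad Q=0,$$

up to errors of order $\tau$ in probability. With $\Omega=I$, all coefficients of $f$ are of order $\tau$ by (7). By (8), $f(1)=-(0,1)(E_2-E_1)$ up to order $\tau^2$, and this is of exact order $\tau$ in probability. Thus, with probability bounded away from zero, either $\hat X$ is singular or no computed eigenvalue lies in some fixed neighborhood of $1$.

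## 7. Concluding remarks

We extended the strong convergence theory of the TLS DMD from the exact rank to every larger rank, and to signals with decaying modes. Eigenvalue convergence fails only when $\rho=m=r+1$. The almost sure rate is often slower than the rate in probability, and real simple eigenvalues lose the strong convergence of their eigenvectors.

Several questions are not settled here. The exponents are proved exact only for geometric multiplicity one, and factors $n^{o(1)}$ are not determined. Theorem 14 leaves out a real eigenvalue with a single Jordan block of size at least two. As in [4], the noise is independent between snapshot pairs, so the case where one noisy snapshot enters both $X$ and $Y$ needs a separate analysis. Deciding from the data which computed eigenpairs are spurious is a different problem, for which see [11, 12].
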